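# Trap-Free and Jump-Free State Reconstruction for Linear Observed Systems on Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The embedding-based observer of Liu and Shen runs a Kalman filter in a Euclidean space and recovers the group-valued state by least squares. We ask on which matrix groups this recovery can be done by local search, and on which it gives an estimate that moves continuously. For connected real algebraic groups that are closed in matrix space, the two questions have the same answer. The cost has no spurious local minimum, whatever the data and the full-rank landmark matrix, if and only if for every system satisfying the rank condition the estimate is continuous from almost every initial filter state. Both properties are equivalent to a matrix inequality in the Lie algebra. We classify the groups with these properties among those stable under transposition. They are the block-diagonal products of $\mathrm{SO}(d)$, $\mathrm U(d)$, $\mathrm{Sp}(d)$ and exactly six noncompact groups: $\mathrm{SL}(2,\mathbb R)$, $\mathrm{SL}(2,\mathbb C)$, $\mathrm U(1)\mathrm{SL}(2,\mathbb C)$, $\mathrm{SL}(2,\mathbb H)$, $\mathrm{Sp}(1,1)$ and $\mathrm{Sp}(2,1)$. The same list determines which transposition-stable groups can replace the rotations in a two-frame system without creating traps or jumps.

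## I. Introduction

Linear observed systems on groups extend linear systems to states such as attitudes and poses [2], [3]. Liu and Shen [1] embedded a large class of them into linear time-varying (LTV) systems. Their observer applies a Kalman filter to the embedded system and then finds the group element that best fits the filter state. Under their rank and boundedness conditions it is globally exponentially stable, provided that a *global* minimizer of the fit is found.

Two questions about this last step remain. The first is computational. For two-frame groups, a singular value decomposition gives the minimizer [1], [5]. For other groups, [1, Remark 4] suggests any algorithm that escapes saddle points, which presupposes that the cost has no spurious local minimum, or *trap*. The second question concerns the estimate itself. On a noncontractible group the reconstruction map cannot be continuous, since it would retract a Euclidean space onto the group (compare [4]). If the discontinuities have codimension two, almost all filter trajectories miss them. If they form a wall, the estimate *jumps* when the filter crosses it.

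Earlier work mostly treats compact groups. The absence of traps on $\mathrm{SO}(d)$, $\mathrm U(d)$ and $\mathrm{Sp}(d)$ is classical; see [6], and [7] for a recent account of the orthogonal case. For a fixed landmark matrix, our property is a one-sided version of Banchoff's spherical two-piece property [8]. Kelly [10] determined the tight equivariant embeddings of irreducible compact symmetric spaces, and Gorodski [11] classified the taut reducible representations of compact simple groups. In view of this work, we claim no novelty for the compact entries of our list.

The noncompact results known to us concern single families with an unweighted cost. Baaijens and Draisma [12] count the complex critical points for special linear groups. Jaap and Sander [13] analyze the projection onto $\mathrm{SL}(2,\mathbb R)$ and exhibit competing stationary points for $\mathrm{SL}(3,\mathbb R)$. Wu, Chakrabarti and Rabitz [14] show that the real symplectic group has no traps when the target lies in the group. We know of no classification that allows noncompact groups.

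Our contributions, for connected algebraic groups closed in matrix space, are as follows.

- Freedom from traps and freedom from jumps are shown to be equivalent, and are characterized by a certificate in the Lie algebra (Theorem 1).
- On a trap-free group, a local solver with fixed tolerances preserves the exponential convergence of the filter (Theorem 2).
- The trap-free groups stable under transposition are classified, in all dimensions and all representations (Theorem 3).
- For a group with a transposition-stable Levi factor, the list gives a necessary condition. It is also sufficient for groups of two-frame type (Theorem 4).

Section II gives preliminaries and Section III two examples. Section IV relates traps to jumps, Section V contains the classification, and Section VI treats two-frame systems. Proofs are in the Appendix.

## II. Preliminaries

### A. Notations

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, with norm $\|\cdot\|$, and $\preceq$ for the order on symmetric matrices. The standard basis vectors are $e_l$, and $p^\times$ is the matrix of the cross product with $p$. The symbol $\mathbb F$ denotes $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$. Matrices over $\mathbb F$ are regarded as real matrices, so the conjugate transpose $A^*$ becomes $A^\top$.

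The groups $\mathrm{Sp}(d)$ and $\mathrm{Sp}(p,q)$ preserve a definite and an indefinite quaternionic Hermitian form. The groups $\mathrm U(1)\mathrm{SL}(2,\mathbb C)$ and $\mathrm{SL}(2,\mathbb H)$ consist of the complex and quaternionic $2\times2$ matrices whose singular values have product one.

### B. The Embedding-Based Observer

Let $G\subset\mathrm{GL}(n,\mathbb R)$ have Lie algebra $\mathfrak g$. After inverting the state in the Type-1 case, both types of system in [1] read

$$\dot g=\tilde Ag-g\tilde A+u_tg,\qquad y^{(i)}=g\,d^{(i)}. \tag{1}$$

Here $u_t\in\mathfrak g$ is a continuous input and $[\tilde A,\mathfrak g]\subset\mathfrak g$.

Choose $r\ge1$ such that $\tilde A^r$ is a linear combination of lower powers, for example $r=n$. Let $D\in\mathbb R^{n\times m}$ have the columns $\tilde A^jd^{(i)}$, $0\le j<r$. Then $Z=gD$ obeys an LTV system [1, Theorem 1]. A Kalman filter for it produces an estimate $\hat Z(t)$. Its gain is continuous in time and does not depend on $\hat Z(0)$.

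The state estimate $\hat g(t)$ is a minimizer over $G$ of

$$J_{\hat Z}(g)=\|\hat Z-gD\|^2 . \tag{2}$$

As in [1], we always require $\operatorname{rank}D=n$.

**Assumption 1.** $G$ is the identity component of a real algebraic subgroup of $\mathrm{GL}(n,\mathbb R)$, and $G$ is closed in $\mathbb R^{n\times n}$.

Closedness is exactly the condition for (2) to have a minimizer for every $\hat Z$.

### C. Group Theory Basics

Call $H\subset\mathrm{GL}(n,\mathbb R)$ a *frame group* if it is a connected subgroup, closed in $\mathbb R^{n\times n}$, with $H^\top=H$. We use four facts.

**(F1)** For a frame group, $\mathfrak h=\mathfrak k\oplus\mathfrak p$, with $\mathfrak k$ skew-symmetric and $\mathfrak p$ symmetric. The group $K=H\cap\mathrm O(n)$ is connected and $H=K\exp\mathfrak p$. The algebra $\mathfrak h$ is the direct sum of its center and of simple ideals, all stable under transposition. The centralizer in $\mathfrak h$ of a maximal abelian subalgebra $\mathfrak t\subset\mathfrak k$ is a Cartan subalgebra. See [15, Ch. I] and [16, Ch. VI].

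**(F2)** (Kostant; see [17, Theorems 1.1 and 1.2].) Let $\mathfrak s\subset\mathfrak{sl}(W)$ be a complex semisimple Lie algebra acting irreducibly on $W$. If $\mathfrak s$ contains $\operatorname{diag}(\dim W-1,-1,\dots,-1)$, then $\mathfrak s=\mathfrak{sl}(W)$. If it contains $\operatorname{diag}(1,0,\dots,0,-1)$, then it is $\mathfrak{sl}(W)$, $\mathfrak{so}(W)$ or $\mathfrak{sp}(W)$.

**(F3)** Let $\sharp$ be a real-linear involutive anti-automorphism of $\mathbb F^{d\times d}$. Then $\{g:g^\sharp g=I\}$ is conjugate to a classical isometry group [18]. These are the groups

$$\mathrm O(p,q),\ \ \mathrm O(k,\mathbb C),\ \ \mathrm{SO}^*(2k),\ \ \mathrm{Sp}(2k,\mathbb R),\ \ \mathrm{Sp}(2k,\mathbb C),\ \ \mathrm U(p,q),\ \ \mathrm{Sp}(p,q).$$

We realize them with unitary Gram matrices, so their identity components are frame groups.

**(F4)** Conjugate frame groups are orthogonally conjugate. Indeed, if $H_2=XH_1X^{-1}$, then $X^\top X$ normalizes $\mathfrak h_1$. So does $|X|=(X^\top X)^{1/2}$, because $\operatorname{Ad}|X|$ is a polynomial in $\operatorname{Ad}(X^\top X)$. Hence $X|X|^{-1}$ conjugates $H_1$ to $H_2$.

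## III. Introductory Examples

### A. Heading From Planar Landmarks

On $\mathrm{SO}(2)$, the cost (2) is a constant minus $\operatorname{Re}(\bar we^{\mathrm i\theta})$, where $w\in\mathbb C$ depends linearly on $\hat Z$. If $w\ne0$, there is exactly one local minimizer. The reconstruction is discontinuous only on the set $w=0$, which has codimension two.

### B. Pose From Line Landmarks

Rigid motions act on the Plücker coordinates of lines by the matrices $g$ below. Take $D=I_6$ and

$$g=\begin{bmatrix}R&p^\times R\\0&R\end{bmatrix},\qquad \hat Z=\begin{bmatrix}e_3e_3^\top&e_3^\times\\0&e_3e_3^\top\end{bmatrix}.$$

Then $J_{\hat Z}=8-4R_{33}+\|p^\times R-e_3^\times\|^2$. The minimum value $4$ is attained at exactly two poses:

$$(R,p)=(I,e_3)\qquad\text{and}\qquad(R,p)=(\operatorname{diag}(-1,-1,1),-e_3).$$

They form the twisted pair familiar from two-view geometry. A small change of $\hat Z$ can favor either pose, while a trap survives near the other. When the preference changes, the estimate jumps by about half a turn.

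For point landmarks, the same group $\mathrm{SE}(3)$ has no traps (Section VI). So the behavior is not decided by the topology of the group.

## IV. Traps and Jumps in State Reconstruction

**Definition 1.** $G$ is *trap-free* if, for every $D$ of rank $n$ and every $\hat Z$, every local minimizer of (2) on $G$ is global.

**Definition 2.** $G$ is *jump-free* if the following holds for every system (1) and choice of $r$ with $\operatorname{rank}D=n$, and for every input, true initial state and filter tuning. For Lebesgue-almost every $\hat Z(0)\in\mathbb R^{n\times m}$, the minimizer $\hat g(t)$ can be chosen continuous on $[0,\infty)$.

### A. A Certificate in the Lie Algebra

For $g\in G$, put $E=g-I$. A *certificate* for $g$ is a finite family $A_0,A_1,A_2,\ldots\in\mathfrak g$ such that

$$E=A_0+\tfrac12\sum_{k\ge1}A_k^2,\qquad \sum_{k\ge1}A_k^\top A_k\preceq E^\top E. \tag{3}$$

Sums over $k$ will always omit $k=0$. Let $\mathcal F$ be the set of functions on $G$ of the form

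$$f(g)=\langle P,g^\top g\rangle-2\langle M,g\rangle+\text{const},\qquad P\succeq0 .$$

Up to constants, the costs (2) are the members of $\mathcal F$ with $P\succ0$, through $P=DD^\top$ and $M=\hat ZD^\top$.

**Lemma 1.** For a subgroup $G\subset\mathrm{GL}(n,\mathbb R)$ closed in $\mathbb R^{n\times n}$, the following are equivalent.

- (a) $G$ is trap-free.
- (b) For every $f\in\mathcal F$, every critical point with positive semidefinite Hessian is a global minimizer.
- (c) Every $g\in G$ has a certificate.

If they hold, a cost (2) with an isolated global minimizer has no other global minimizer. In all cases, the elements having a certificate form a closed set.

*Proof.* See Appendix A.

The equation in (3) reflects Kuiper's observation that the second fundamental form of a substantial tight submanifold spans its normal space [9]. Adding the inequality makes the condition sufficient as well.

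**Remark 1.** Certificates restrict to invariant subspaces. Also, if $gv=v$, then (3) gives $A_kv=0$ for $k\ge1$, and hence $A_0v=0$. So the pointwise stabilizer of a subspace in a trap-free group is trap-free, and so is its identity component.

### B. Continuity of the Estimate

**Theorem 1.** Under Assumption 1, the following are equivalent.

1. $G$ is trap-free.
2. For every $D$ of rank $n$, the set $\Sigma$ of data $\hat Z$ with more than one minimizer has codimension at least two.
3. $G$ is jump-free.
4. Every $g\in G$ has a certificate.

If they fail, there is a system at rest, and an open set of initial filter states, for which every choice of minimizers $\hat g(t)$ is discontinuous.

*Proof.* See Appendix B.

### C. Global Convergence With a Local Solver

For a candidate $\hat g\in G$, split the residual $Y=\hat Z-\hat gD$ as $Y^\parallel+Y^\perp$. Here $Y^\parallel$ is its orthogonal projection onto the tangent space $\mathfrak g\hat gD$. Consider the stopping test

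$$\|Y^\parallel\|\le\rho\|Y\|,\qquad \langle Y^\perp,A^2\hat gD\rangle\le(1+\epsilon)\|A\hat gD\|^2\quad\text{for all }A\in\mathfrak g. \tag{4}$$

The first condition bounds the gradient. The second says that the Riemannian Hessian of $J_{\hat Z}/2$ on the orbit $GD$ has no eigenvalue below $-\epsilon$. Every local minimizer passes the test.

**Theorem 2.** Let $G$ satisfy Assumption 1 and be trap-free. Let $\rho,\epsilon\ge0$ with $2\rho+\epsilon<1$. If $\hat g$ satisfies (4), then for every $g\in G$,

$$\|(\hat g-g)D\|\le\frac{2(1+\rho)}{1-\epsilon-2\rho}\,\|\hat Z-gD\|.$$

In particular, if the filter converges globally and exponentially, so does any estimate that passes (4) at each time.

*Proof.* See Appendix C.

## V. Classification of Trap-Free Frame Groups

The first lemma restricts the center and the maximal compact subgroup.

**Lemma 2.** Let $H$ be a trap-free frame group.

1. The center of $\mathfrak h$ lies in $\mathfrak k$, and $\operatorname{tr}S^3=0$ for all $S\in\mathfrak p$.
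2. $\mathfrak k$ consists of all skew-symmetric matrices in the linear span of $K$.

*Proof.* See Appendix D.

The second lemma decides the classical groups.

**Lemma 3.** Among the identity components of the groups in (F3), the trap-free ones are the compact ones and

$$\mathrm{Sp}(2,\mathbb R)=\mathrm{SL}(2,\mathbb R),\qquad \mathrm{Sp}(2,\mathbb C)=\mathrm{SL}(2,\mathbb C),\qquad \mathrm{Sp}(1,1),\qquad \mathrm{Sp}(2,1).$$

The groups $\mathrm U(1)\mathrm{SL}(2,\mathbb C)$ and $\mathrm{SL}(2,\mathbb H)$ are also trap-free.

*Proof.* See Appendix E.

**Theorem 3.** A frame group $H$ is trap-free if and only if, after an orthogonal change of basis,

$$H=\{\operatorname{diag}(h_1,\dots,h_1,\ \dots,\ h_s,\dots,h_s,\ I):h_a\in H_a\}. \tag{5}$$

The identity block may be absent. Each $H_a$ is one of the following groups in its defining representation:

- a compact group $\mathrm{SO}(d)$, $\mathrm U(d)$ or $\mathrm{Sp}(d)$;
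- one of the six noncompact groups
$$\mathrm{SL}(2,\mathbb R),\quad \mathrm{SL}(2,\mathbb C),\quad \mathrm U(1)\mathrm{SL}(2,\mathbb C),\quad \mathrm{SL}(2,\mathbb H),\quad \mathrm{Sp}(1,1),\quad \mathrm{Sp}(2,1).$$

*Proof.* See Appendix F.

**Remark 2.** Four of the six are the spin covers of the Lorentz groups in dimensions three to six. The entry $\mathrm{Sp}(2,1)$ comes from a count. For an indefinite Hermitian form on $\mathbb C^d$ or $\mathbb H^d$, the proof leads to $d$ real linear equations for one nonzero scalar in $\mathbb F$. The group is trap-free exactly when $d<\dim_{\mathbb R}\mathbb F$.

## VI. Application to Two-Frame Systems

**Assumption 2.** $G=H\ltimes\exp\mathfrak u$, where $\exp\mathfrak u$ is the unipotent radical and $H$ is a frame group.

By Mostow's theorems [19], [20], every group satisfying Assumption 1 has this form in a suitable basis. The choice of basis matters, because it fixes the norm in (2). For example, a conjugate of $\mathrm{SO}(2)$ that is not orthogonal is a noncircular ellipse, which has traps.

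**Theorem 4.** Let Assumptions 1 and 2 hold. If $G$ is trap-free, then $H$ has the form (5). The converse holds if $H\mathfrak u\subset\mathfrak u$ and $\mathfrak u\mathfrak u\subset\mathfrak u$.

*Proof.* See Appendix G.

**Proposition 1.** Let $H\subset\mathrm{GL}(d,\mathbb R)$ be a frame group satisfying Assumption 1. The group

$$G=\left\{\begin{bmatrix}h&X\\0&I_k\end{bmatrix}:h\in H,\ X\in\mathbb R^{d\times k}\right\}$$

is trap-free, or equivalently jump-free, if and only if $H$ has the form (5).

*Proof.* Here $H\mathfrak u=\mathfrak u$ and $\mathfrak u\mathfrak u=0$. Apply Theorems 1 and 4. ∎

Thus the two-frame groups of [1] are jump-free. So is the Galilean group in its $5\times5$ representation, by Theorem 4. The homography group $\mathrm{SL}(3,\mathbb R)$ is not jump-free in any faithful representation stable under transposition. The Lorentz group has jumps when observed through four-vectors, but its spin cover has none when observed through spinors.

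**Remark 3.** The conditions on $\mathfrak u$ cannot simply be dropped from the converse, as Section III-B shows. They are not necessary either. By Remark 1, the stabilizer of a null vector in $\mathrm{Sp}(2,1)$ is trap-free. Its unipotent radical is the quaternionic Heisenberg group, for which $\mathfrak u\mathfrak u\not\subset\mathfrak u$. For general unipotent radicals we have the criterion (3), but no explicit list.

## VII. Conclusion

For connected algebraic groups closed in matrix space, traps in the reconstruction cost and jumps in the estimate occur on the same groups. Among frame groups, both are absent exactly for block-diagonal products of the three compact classical families and six noncompact groups.

These statements quantify over all landmarks and all filter states. Other groups may still behave well for special landmarks or for data on the orbit, as in [14], and the stability theorem of [1] applies to them when a global solver is used. Listing the trap-free unipotent radicals remains open.

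## Appendix

### A. Proof of Lemma 1

Clearly (b) implies (a). Assume (a), and let $g_0$ be a critical point of $f\in\mathcal F$ with positive semidefinite Hessian. For $\delta>0$, the function $f+\delta\|g-g_0\|^2$ is a cost (2) up to a constant. It has a local, hence global, minimum at $g_0$. Letting $\delta\to0$ gives (b).

The set $\mathcal F$ is invariant under right translations, so (b) need only be tested at $I$. The members of $\mathcal F$ that vanish and are critical at $I$ are

$$f(g)=\langle P,E^\top E\rangle-2\langle N,E\rangle,\qquad P\succeq0,\quad N\perp\mathfrak g .$$

For $A\in\mathfrak g$ we have $f(e^{tA})=t^2f_2(A)+t^3f_3(A)+O(t^4)$, where

$$f_2(A)=\langle P,A^\top A\rangle-\langle N,A^2\rangle,\qquad f_3(A)=\langle P,A^\top A^2\rangle-\tfrac13\langle N,A^3\rangle. \tag{6}$$

Consider the convex cone

$$\mathcal C=\Big\{\Big(A_0+\tfrac12\sum A_k^2,\ S+\sum A_k^\top A_k\Big):A_0,A_k\in\mathfrak g,\ S\succeq0\Big\}.$$

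By Carathéodory's theorem, a fixed number of terms suffices. Along a convergent sequence in $\mathcal C$, the second component bounds $S$ and the $A_k$, and the first then bounds $A_0$. So $\mathcal C$ is closed. An element $g$ has a certificate exactly when $(E,E^\top E)\in\mathcal C$, which is a closed condition.

The dual cone consists of the pairs $(-2N,P)$ with $N\perp\mathfrak g$, $P\succeq0$ and $f_2\ge0$. By the bipolar theorem, $g$ has a certificate if and only if $f(g)\ge0$ for all such pairs. Hence (b) and (c) are equivalent.

Finally, suppose that a cost $J$ has an isolated global minimizer $g_0$ and another global minimizer $g_1$. Choose a compact neighborhood $\mathcal B\not\ni g_1$ of $g_0$ with $J>J(g_0)$ on $\partial\mathcal B$. For small $\delta>0$, the cost $J+\delta\|g-g_1\|^2$ attains its minimum over $\mathcal B$ in the interior. Its only global minimizer is $g_1$, so it has a trap. ∎

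### B. Proof of Theorem 1

Lemma 1 gives the equivalence of statements 1 and 4.

*1 implies 2.* All sets in this step are semialgebraic, and we use their dimension theory [21]. For $\hat Z\in\Sigma$, no minimizer is isolated, by Lemma 1. So the minimizers form a set of positive dimension, and the Hessian is singular at each of them.

The pairs $(\hat Z,g)$ with $g$ critical for $J_{\hat Z}$ form the normal bundle of $GD$, which has dimension $nm$. On each fiber, the Hessian determinant is a polynomial that is nonzero at $\hat Z=gD$. The degenerate pairs therefore form a set of dimension at most $nm-1$. Its projection to $\hat Z$ has fibers of positive dimension over $\Sigma$. Hence $\dim\Sigma\le nm-2$.

*2 implies 3.* The filter flow $\Phi_t:\hat Z(0)\mapsto\hat Z(t)$ is affine, invertible and $C^1$ in $t$. The initial states whose trajectories meet $\Sigma$ form the image of $[0,\infty)\times\Sigma$ under the $C^1$ map $(t,Z)\mapsto\Phi_t^{-1}(Z)$. The domain has dimension at most $nm-1$, so the image is a null set. Along every other trajectory the minimizer is unique at all times. It is locally bounded and has a closed graph, so it is continuous.

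*3 implies 1.* Let $g_0$ be a trap for data $Z_1$ and a matrix $D$. Choose a compact neighborhood $\mathcal B$ of $g_0$ on which $g_0$ minimizes $J_{Z_1}$. Put $Z_0=g_0D$ and $Z_s=(1-s)Z_0+sZ_1$. Up to a constant,

$$J_{Z_s}=(1-s)J_{Z_0}+sJ_{Z_1}.$$

So for $0\le s<1$, the point $g_0$ is the only minimizer of $J_{Z_s}$ on $\mathcal B$. Fix $s_0<1$ for which $g_0$ is still not a global minimizer. By compactness, two statements hold:

- for data near the segment $[Z_0,Z_{s_0}]$, no global minimizer lies on $\partial\mathcal B$;
- for data near $Z_{s_0}$, no global minimizer lies in $\mathcal B$.

Take $\tilde A=0$, $r=1$, $u_t=0$ and $g\equiv g_0$, with the columns of $D$ as landmarks. With identity noise weights and identity initial covariance, the filter gives

$$\hat Z(t)=Z_0+e^{-t}(\hat Z(0)-Z_0).$$

Let $\hat Z(0)$ be near $Z_{s_0}$. Every choice of minimizers starts outside $\mathcal B$, converges to $g_0$, and never meets $\partial\mathcal B$. It is therefore discontinuous. ∎

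### C. Proof of Theorem 2

Put $\Delta=(g-\hat g)D$ and $\delta=\|\hat Z-gD\|=\|Y-\Delta\|$. Take a certificate for $g\hat g^{-1}$. Then $\Delta=E\hat gD$, and (3) and (4) give

$$\langle Y^\perp,\Delta\rangle=\tfrac12\sum\langle Y^\perp,A_k^2\hat gD\rangle\le\tfrac{1+\epsilon}2\sum\|A_k\hat gD\|^2\le\tfrac{1+\epsilon}2\|\Delta\|^2 .$$

Since $\Delta=(\Delta-Y)+Y^\parallel+Y^\perp$ and $\|Y\|\le\delta+\|\Delta\|$,

$$\|\Delta\|^2\le\delta\|\Delta\|+\rho(\delta+\|\Delta\|)\|\Delta\|+\tfrac{1+\epsilon}2\|\Delta\|^2 .$$

Rearranging proves the bound. The convergence statement follows from $\operatorname{rank}D=n$. ∎

### D. Proof of Lemma 2

*Part 1.* Let $\mathfrak z$ be the intersection of $\mathfrak p$ with the center. It contains no nonzero $C\succeq0$, since $e^{-tC}$ would then converge to a singular matrix.

The unital algebra generated by $\mathfrak z$ is spanned by mutually orthogonal projectors that commute with $\mathfrak h$. A subspace of $\mathbb R^l$ meeting the nonnegative orthant only at zero is orthogonal to a strictly positive vector. So this algebra contains some $P_0\succ0$ orthogonal to $\mathfrak z$. Since $P_0$ is symmetric and commutes with $\mathfrak h$, it is also orthogonal to $\mathfrak k$ and to $[\mathfrak h,\mathfrak h]$. Thus $P_0\perp\mathfrak h$.

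Let $P,N$ be symmetric and commute with $\mathfrak h$. For $S\in\mathfrak p$ and $\Omega\in\mathfrak k$, (6) becomes

$$f_2(S+\Omega)=\operatorname{tr}\big((P-N)S^2\big)+\operatorname{tr}\big((P+N)\Omega^\top\Omega\big).$$

Take $P=N=P_0$. Then $f_2\ge0$, so $I$ is a global minimizer by Lemma 1. Since $f_2$ vanishes on $\mathfrak p$, so does $f_3$. This says that $\operatorname{tr}(P_0S^3)=0$ on $\mathfrak p$. Differentiating in a direction $C\in\mathfrak z$ gives $\operatorname{tr}(P_0CS^2)=0$.

Now take $N=P_0$ and $P=P_0+\delta P_0C\succ0$, with $\delta>0$ small. Again $f_2\ge0$, and $f_2$ vanishes on $\mathfrak p$. Hence

$$0=f_3(C)=\delta\operatorname{tr}(P_0C^4),$$

so $C=0$. Therefore $\mathfrak z=0$, and we may take $P_0=I$. This proves part 1. It also shows that $\mathfrak p\subset[\mathfrak h,\mathfrak h]$, so $\mathfrak h$ is traceless on every invariant subspace.

*Part 2.* Take a certificate for $g\in K$. Since $g$ is orthogonal,

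$$\operatorname{tr}(E^\top E)=-2\operatorname{tr}E=-\sum\operatorname{tr}A_k^2 .$$

The trace of the inequality in (3) now gives $\sum\|A_k+A_k^\top\|^2\le0$. So each $A_k$ with $k\ge1$ is skew-symmetric and has a symmetric square. Hence $g-g^\top=A_0-A_0^\top\in\mathfrak k$. By linearity, $\mathfrak k$ contains every skew-symmetric matrix in the span of $K$. The reverse inclusion is clear. ∎

### E. Proof of Lemma 3

Consider the isometry group of a form $\beta$, with adjoint $\sharp$. Then $g^\sharp=g^{-1}$ and $\mathfrak h=\{A:A^\sharp=-A\}$. The $\sharp$-antisymmetric part of the equation in (3) says that $A_0=(g-g^{-1})/2$, and this always lies in $\mathfrak h$. So a certificate amounts to elements $A_k\in\mathfrak h$ with

$$\sum\beta(A_kx,A_ky)=\beta(Ex,Ey),\qquad \sum\|A_kx\|^2\le\|Ex\|^2\qquad\text{for all }x,y. \tag{7}$$

In particular, it suffices to find a unitary isometry $Q$ of $\beta$ with $QE\in\mathfrak h$, and to take $A_1=QE$.

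For $\mathrm U(p,q)$ and $\mathrm{Sp}(p,q)$, let $\eta=\operatorname{diag}(-I_q,I_p)$ be the Gram matrix. When $E$ is invertible, put $T=-2(E^*)^{-1}\eta$. Direct multiplication shows that

$$g^*\eta g=\eta\iff T+T^*=2\eta,\qquad\quad QE\in\mathfrak h\iff TQ\text{ is skew-Hermitian}. \tag{8}$$

These groups are connected. So every invertible $T$ with $T+T^*=2\eta$ comes from an element of $H$.

**The trap-free cases.**

*1) Compact groups.* Choose $h\in H$ with $h^2=g$, and put $Q=h^{-1}$. Then $QE=h-h^{-1}\in\mathfrak h$.

*2) $\mathrm{SL}(2,\mathbb R)$ and $\mathrm{SL}(2,\mathbb C)$.* We need $\operatorname{tr}(QE)=0$, with $Q$ in $\mathrm{SO}(2)$ or $\mathrm{SU}(2)$. These groups are spheres about zero in real vector spaces of dimension two and four. The condition consists of one and two homogeneous real linear equations, respectively. So it has a solution.

*3) $\mathrm{Sp}(2,1)$ and $\mathrm{Sp}(1,1)$.* By Remark 1, it suffices to treat $\mathrm{Sp}(2,1)$. The elements with $E$ invertible are dense, because the group is connected and contains $-I$. By the last statement of Lemma 1, we may restrict to them.

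After conjugating by $\mathrm{Sp}(1)\times\mathrm{Sp}(2)$, the matrix $T$ is tridiagonal with real off-diagonal entries $T_{l+1,l}=-T_{l,l+1}$. For $Q=\operatorname{diag}(c,\bar c,c)$, the matrix $TQ$ is skew-Hermitian exactly when

$$\operatorname{Re}(T_{11}c)=\operatorname{Re}(T_{22}\bar c)=\operatorname{Re}(T_{33}c)=0 .$$

These three real linear equations have a solution $c\in\mathbb H$ with $|c|=1$.

*4) $\mathrm U(1)\mathrm{SL}(2,\mathbb C)$ and $\mathrm{SL}(2,\mathbb H)$.* In this case we take traces over $\mathbb F$, so $\mathfrak h=\{A:\operatorname{Re}\operatorname{tr}A=0\}$. Put $\tau=2\operatorname{Re}\operatorname{tr}E$. It suffices to find $A_1\in\mathfrak h$ with $\operatorname{Re}\operatorname{tr}A_1^2=\tau$ and $A_1^*A_1\preceq E^*E$.

Choose an orthonormal basis in which $E^*E=\operatorname{diag}(\sigma_1^2,\sigma_2^2)$, with $\sigma_1,\sigma_2\ge0$. The matrices

$$\begin{bmatrix}\mathrm i\sigma_1&0\\0&\mathrm i\sigma_2\end{bmatrix},\qquad\begin{bmatrix}0&\sigma_2\\\sigma_1&0\end{bmatrix}$$

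lie in $\mathfrak h$ and satisfy $A^*A=E^*E$. A multiple of one of them, by a factor in $[0,1]$, works provided that

$$-\sigma_1^2-\sigma_2^2\le\tau\le2\sigma_1\sigma_2 .$$

The lower bound follows from $2\le\operatorname{tr}(g^*g)=2+\tau+\sigma_1^2+\sigma_2^2$. For the upper bound, bring $g$ to triangular form by a unitary similarity. Its diagonal entries $\lambda_1,\lambda_2$ have moduli $a$ and $1/a$. Therefore

$$\tau/2\le a+a^{-1}-2=|a-1|\,|a^{-1}-1|\le|\lambda_1-1|\,|\lambda_2-1|=\sigma_1\sigma_2 .$$

**The remaining cases.**

*5) Noncompact orthogonal groups.* A suitable pointwise stabilizer has identity component $\mathrm{SO}_0(1,1)$ or $\mathrm{SO}(2,\mathbb C)$. These are noncompact abelian frame groups, so Lemma 2 excludes them.

*6) $\mathrm{SO}^*(2k)$ with $k\ge2$.* By Remark 1, take $k=2$. With the skew-Hermitian Gram matrix $e_1e_2^\top-e_2e_1^\top$ on $\mathbb H^2$, the group is

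$$\{cB:c\in\mathbb H,\ |c|=1,\ B\in\mathrm{SL}(2,\mathbb R)\}.$$

Put $w=B_{11}+\mathrm iB_{22}$. Up to a constant factor, the squared distance from $cB$ to $\operatorname{diag}(2,2\mathrm i)$ is

$$8+|w|^2+B_{12}^2+B_{21}^2-4\operatorname{Re}(\bar cw)\ \ge\ 4+(|w|-2)^2+B_{12}^2+B_{21}^2 .$$

It equals $4$ exactly when $B$ is diagonal, $|w|=2$ and $c=w/2$. This gives exactly two minimizers $cB$, contrary to Lemma 1.

*7) $\mathrm{Sp}(2k,\mathbb R)$ and $\mathrm{Sp}(2k,\mathbb C)$ with $k\ge2$.* Again take $k=2$, with

$$\beta(x,y)=x_1y_4-x_4y_1+x_2y_3-x_3y_2 .$$

The matrix $g=I+E$ is symplectic for

$$E=\begin{bmatrix}0&\frac12&0&0\\0&-1&-2&1\\0&\frac12&-1&0\\0&0&0&0\end{bmatrix}.$$

Put $x=e_4$, $y=-e_3-2e_4$ and $z=2e_2+e_3+4e_4$. Then $Ex=e_2$, $Ey=e_3$ and $Ez=e_1$.

Suppose that (7) holds. Each $A=A_k$ annihilates $e_1$. Since $A\in\mathfrak h$, its fourth row vanishes, $A_{12}=-A_{34}$, and $A_{13}=A_{24}$. Let $\pi$ be the projection onto coordinates two and three. Then

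$$1=\sum\beta(A_kx,A_ky)\le\Big(\sum\|\pi A_kx\|^2\Big)^{1/2}\Big(\sum\|\pi A_ky\|^2\Big)^{1/2}\le1 .$$

So both sums equal one, and the first coordinates of $A_kx$ and $A_ky$ vanish. Thus $A_{14}=A_{13}=A_{24}=0$ for every $A=A_k$, and

$$\sum|(A_k)_{12}|^2=\sum|(A_k)_{34}|^2=1.$$

The first coordinate of $A_kz$ is $2(A_k)_{12}$. Hence $\sum\|A_kz\|^2\ge4>\|Ez\|^2$, a contradiction.

*8) $\mathrm U(p,q)$ and $\mathrm{Sp}(p,q)$ with $p,q\ge1$ and $p+q\ge\dim_{\mathbb R}\mathbb F$.* Choose $T$ tridiagonal, with $T_{l,l+1}=-T_{l+1,l}=b>0$. Let the diagonal of $T-\eta$ begin with $0,\mathrm i$ if $\mathbb F=\mathbb C$, or with $0,\mathrm i,\mathrm j,\mathrm k$ if $\mathbb F=\mathbb H$, and continue with zeros. For small $b$, the matrix $T$ is invertible and defines an element $g$ by (8).

Suppose that (7) holds, and put $Q_k=A_kE^{-1}$. Each $TQ_k$ is skew-Hermitian, and

$$\sum Q_k^*\eta Q_k=\eta,\qquad\sum Q_k^*Q_k\preceq I .$$

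Evaluate both relations on a vector in either eigenspace of $\eta$. This shows that every $Q_k$ preserves both eigenspaces, and that $\sum Q_k^*Q_k=I$.

Call a row or column *diagonal* if its off-diagonal entries vanish in every $Q_k$. We claim that if row $l$ is diagonal, then so is column $l$.

To see this, let $T_0$ be the block-diagonal part of $T$ with respect to $\eta$. Each block is $\pm I$ plus a skew-Hermitian matrix, so $T_0$ is normal and invertible. Since $T_0Q_k$ is skew-Hermitian, we have $Q_k(T_0^*)^{-1}=-T_0^{-1}Q_k^*$. If row $l$ is diagonal, it follows that

$$\|(T_0^*)^{-1}e_l\|^2=\sum\|Q_k(T_0^*)^{-1}e_l\|^2=\|T_0^{-1}e_l\|^2\sum|(Q_k)_{ll}|^2 .$$

By normality, $\sum|(Q_k)_{ll}|^2=1=\sum\|Q_ke_l\|^2$. This proves the claim.

Write $Q$ for any $Q_k$. For $a\le q<l$, comparing entries $(a,l)$ and $(l,a)$ of $TQ$ gives

$$\delta_{aq}\,Q_{q+1,l}=\delta_{l,q+1}\,\overline{Q_{qa}} .$$

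So rows $q$ and $q+1$ are diagonal, as are the corresponding columns, and $Q_{q+1,q+1}=\overline{Q_{qq}}$.

Suppose that rows and columns $q,\dots,l$ are diagonal, where $q<l<p+q$. For $a>l$, comparing entries $(l,a)$ and $(a,l)$ gives

$$Q_{l+1,a}=\delta_{a,l+1}\,\overline{Q_{ll}} .$$

The entries $Q_{l+1,a}$ with $a\le l$ already vanish. So row $l+1$ is diagonal, and hence so is column $l+1$. The same induction runs toward smaller indices.

We conclude that $Q=\operatorname{diag}(c,\bar c,c,\dots)$. The conditions $\operatorname{Re}(T_{ll}Q_{ll})=0$ now force the real components of $c$ to vanish one after another. So all $Q_k$ are zero, contrary to $\sum Q_k^*Q_k=I$. ∎

### F. Proof of Theorem 3

Certificates for the elements $h_a$, placed in their blocks, combine into a certificate for an element of (5). So sufficiency follows from Lemmas 1 and 3. Now let $H$ be trap-free.

*Step 1: The compact part.* The span of $K$ is a unital algebra stable under transposition. By Wedderburn's theorem, it is a direct sum of algebras $\mathbb F_i^{d_i\times d_i}$. Each acts on its own orthogonal sum of copies of $\mathbb F_i^{d_i}$, with transposition acting as conjugate transposition.

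By Lemma 2, $\mathfrak k=\bigoplus\mathfrak k_i$, where $\mathfrak k_i$ is $\mathfrak{so}(d_i)$, $\mathfrak u(d_i)$ or $\mathfrak{sp}(d_i)$. Let $\mathfrak t\subset\mathfrak k$ be maximal abelian. Then there is a basis $(\varepsilon_j)$ of the dual of $\mathrm i\mathfrak t$ such that

$$\text{every weight of }\mathfrak t\text{ on }\mathbb C^n\text{ is }0\text{ or }\pm\varepsilon_j . \tag{9}$$

Each simple ideal of $\mathfrak h$ meets $\mathfrak k$ nontrivially, and the center lies in $\mathfrak k$. So the ideal generated by $\mathfrak k$ is all of $\mathfrak h$.

*Step 2: Irreducible groups.* Suppose that $H$ acts irreducibly. If $H$ is compact, Step 1 identifies it. So assume that $H$ is noncompact.

We have $\mathbb C^n=W$ or $\mathbb C^n=W\oplus\bar W$, with $W$ irreducible. The algebra $\mathfrak h$ acts faithfully on $W$, and its center acts by imaginary scalars. Let $\mathfrak s\subset\mathfrak{sl}(W)$ be the complex span of $[\mathfrak h,\mathfrak h]$. It is semisimple and acts irreducibly.

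Let $\lambda$ be a nonzero weight of $\mathfrak t$ on $W$. By (9), $\lambda$ exceeds all other weights on a nonempty open subset of $\mathrm i\mathfrak t$. By (F1), this subset contains a regular element $x$ of $\mathfrak h\otimes\mathbb C$. The root vectors whose roots are positive on $x$ annihilate the $\lambda$-weight space. This space is therefore the highest weight line, so $\lambda$ has multiplicity one.

By (9), $\mathfrak s+\mathbb CI$ then contains $\operatorname{diag}(1,0,\dots,0)$ if $-\lambda$ is not a weight of $W$, and $\operatorname{diag}(1,0,\dots,0,-1)$ if it is. In the second case the center is zero, since $\lambda$ and $-\lambda$ agree on it. By (F2), there are two possibilities:

- $\mathfrak s=\mathfrak{sl}(W)$;
- $\mathfrak h$ preserves a nondegenerate bilinear form on $W$.

In the first case, $[\mathfrak h,\mathfrak h]$ is $\mathfrak{sl}(W)$ or one of its real forms. So it is $\mathfrak{su}(p,q)$, or $\mathfrak{sl}(d,\mathbb F)$ with $d\ge2$. We examine each option.

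- If $d\ge3$, then $\mathfrak p$ contains a conjugate of $\operatorname{diag}(2,-1,-1,0,\dots,0)$. This violates $\operatorname{tr}S^3=0$.
- For $\mathfrak{sl}(2,\mathbb C)$, the group is $\mathrm{SL}(2,\mathbb C)$ or $\mathrm U(1)\mathrm{SL}(2,\mathbb C)$.
- For $\mathfrak{sl}(2,\mathbb H)$, a nonzero center would give four distinct nonzero weights on $W$, no two opposite. By (9) they would be independent, whereas $\dim\mathfrak t=3$. So the group is $\mathrm{SL}(2,\mathbb H)$.
- For $\mathfrak{su}(p,q)$, which includes $\mathfrak{sl}(2,\mathbb R)\cong\mathfrak{su}(1,1)$, all of $\mathfrak h$ preserves a nondegenerate Hermitian form on $W$.

In every case not yet settled, the dual of $W$ is $W$ or $\bar W$. So $\mathbb R^n$ is self-dual and carries a nondegenerate invariant bilinear form. Its adjoint $\sharp$ sends $g$ to $g^{-1}$. Hence $\sharp$ is an involutive anti-automorphism of the span of $H$. By irreducibility, this span is $\mathbb F^{d\times d}$, acting on $\mathbb R^n\cong\mathbb F^d$.

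By (3), $g-g^\sharp=2A_0\in\mathfrak h$ for every $g\in H$. Therefore

$$\mathfrak h=\{A\in\mathbb F^{d\times d}:A^\sharp=-A\}.$$

Now (F3), (F4) and Lemma 3 put $H$ on the list. In all cases, (F4) makes the identification orthogonal.

*Step 3: Reducible groups.* Split $\mathbb R^n$ orthogonally into irreducible summands. On a summand $V$, we have $H|_V=K|_V\exp(\mathfrak p|_V)$. The exponential is a proper map from traceless symmetric matrices to matrix space, so $H|_V$ is a frame group. By Remark 1 and Step 2, it is trivial or on the list.

We claim that two summands $V,V'$ on which the same $\mathfrak k_i$ acts nontrivially are isomorphic $H$-modules. Both contain the irreducible $K$-module $\mathbb F_i^{d_i}$. If both restricted groups are compact, then $\mathfrak p$ acts trivially on $V$ and $V'$, and the claim follows.

Otherwise, say that $H|_V$ is noncompact. Let $\mathfrak a$ be the simple ideal of $\mathfrak h$ that maps onto its derived algebra. For each of the six noncompact groups, $\mathfrak a\cap\mathfrak k$ annihilates no nonzero vector of $V$. So $\mathfrak a$ acts nontrivially on $V'$, and it maps onto the derived algebra there as well.

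If $\mathfrak a$ is $\mathfrak{sp}(1,1)$ or $\mathfrak{sp}(2,1)$, then $\mathfrak h$ acts on both summands through $\mathfrak a$. It acts by the defining representation, the only irreducible one of that dimension, so $V\cong V'$.

In the other cases, $V$ and $V'$ are irreducible under $K$, hence isomorphic as $K$-modules. Put

$$\ell(X)=\operatorname{tr}(X|_V)-\operatorname{tr}(X|_{V'}).$$

Then $\ell$ vanishes at $I$ and on $\mathfrak h$. The invariant symmetric form $(A,B)\mapsto\ell(AB)$ on $\mathfrak h$ vanishes on $\mathfrak k\times\mathfrak k$ and on $\mathfrak k\times\mathfrak p$. Its radical is an ideal containing $\mathfrak k$, so the form is zero by Step 1. Applying $\ell$ to (3) gives $\ell(g)=0$ on $H$. Thus $V$ and $V'$ have the same character, and the claim is proved.

Each $\mathfrak k_i$, and hence the ideal it generates, therefore acts on at most one isotypic component. These ideals sum to $\mathfrak h$. So $H$ is the direct product of its restrictions to the isotypic components.

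Finally, an intertwiner $X$ between irreducible summands is a multiple of an isometry, because $X^\top X$ is symmetric and commutes with $H$. This gives the form (5). ∎

### G. Proof of Theorem 4

The subspaces $\{v:\mathfrak u^jv=0\}$, $j\ge1$, form an $H$-invariant flag ending in $\mathbb R^n$. Since $H^\top=H$, its successive orthogonal layers are also $H$-invariant. With respect to these layers, $H$ is block diagonal and $\mathfrak u$ is strictly block upper triangular.

Let $\Gamma$ take the block-diagonal part of a matrix. It preserves $\preceq$, is multiplicative on block upper triangular matrices, and maps $\mathfrak g$ onto $\mathfrak h$. Moreover,

$$\Gamma(A)^\top\Gamma(A)\preceq\Gamma(A^\top A).$$

So for $g\in H$, the map $\Gamma$ turns a certificate in $\mathfrak g$ into a certificate in $\mathfrak h$. If $G$ is trap-free, then so is $H$, and Theorem 3 applies.

For the converse, the hypotheses give $\exp\mathfrak u=I+\mathfrak u$ and $G=H+\mathfrak u$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{n\times m}$ onto $(\mathfrak uD)^\perp$. It commutes with left multiplication by $H$, because $H=H^\top$ preserves $\mathfrak uD$.

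For $g=h+A$, with $h\in H$ and $A\in\mathfrak u$, put

$$\xi=(\mathrm{id}-\Pi)(\hat Z-hD)-AD .$$

The map $g\mapsto(h,\xi)$ is a diffeomorphism from $G$ onto $H\times\mathfrak uD$, and

$$J_{\hat Z}(g)=\|\Pi(\hat Z)-h\,\Pi(D)\|^2+\|\xi\|^2 .$$

At a local minimizer, $\xi=0$ and $h$ locally minimizes the first term. That term belongs to the family $\mathcal F$ of $H$. By Theorem 3 and Lemma 1, $h$ minimizes it globally. ∎

## References

[1] C. Liu and Y. Shen, "Global observer design for a class of linear observed systems on groups," arXiv:2507.18493, 2025.

[2] A. Barrau and S. Bonnabel, "Linear observed systems on groups," *Systems & Control Letters*, vol. 129, pp. 36–42, 2019.

[3] A. Barrau and S. Bonnabel, "The geometry of navigation problems," *IEEE Transactions on Automatic Control*, vol. 68, no. 2, pp. 689–704, 2023.

[4] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems & Control Letters*, vol. 39, no. 1, pp. 63–70, 2000.

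[5] S. Umeyama, "Least-squares estimation of transformation parameters between two point patterns," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 13, no. 4, pp. 376–380, 1991.

[6] T. Frankel, "Critical submanifolds of the classical groups and Stiefel manifolds," in *Differential and Combinatorial Topology*. Princeton University Press, 1965.

[7] D. Comănescu, "Extrema of linear functions on orthogonal groups," arXiv:2612.04285, 2026.

[8] T. F. Banchoff, "The spherical two-piece property and tight surfaces in spheres," *Journal of Differential Geometry*, vol. 4, pp. 193–205, 1970.

[9] N. H. Kuiper, "Minimal total absolute curvature for immersions," *Inventiones Mathematicae*, vol. 10, pp. 209–238, 1970.

[10] E. F. Kelly, "Tight equivariant imbeddings of symmetric spaces," *Journal of Differential Geometry*, vol. 7, pp. 535–548, 1972.

[11] C. Gorodski, "Taut representations of compact simple Lie groups," *Illinois Journal of Mathematics*, vol. 52, no. 1, pp. 121–143, 2008.

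[12] J. A. Baaijens and J. Draisma, "Euclidean distance degrees of real algebraic groups," arXiv:1405.0422, 2014.

[13] P. Jaap and O. Sander, "How to project onto SL(n)," arXiv:2501.19310, 2025.

[14] R. Wu, R. Chakrabarti, and H. Rabitz, "Critical topology for optimization on the symplectic group," arXiv:0708.3822, 2007.

[15] A. W. Knapp, *Representation Theory of Semisimple Groups*. Princeton University Press, 1986.

[16] A. W. Knapp, *Lie Groups Beyond an Introduction*, 2nd ed. Birkhäuser, 2002.

[17] N. M. Katz, *Exponential Sums and Differential Equations*. Princeton University Press, 1990.

[18] A. Weil, "Algebras with involutions and the classical groups," *Journal of the Indian Mathematical Society*, vol. 24, pp. 589–623, 1960.

[19] G. D. Mostow, "Self-adjoint groups," *Annals of Mathematics*, vol. 62, pp. 44–55, 1955.

[20] G. D. Mostow, "Fully reducible subgroups of algebraic groups," *American Journal of Mathematics*, vol. 78, pp. 200–221, 1956.

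[21] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
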